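# From Few Justifications to Consequence-Based Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consequence-based algorithm that has boundedly many premises per rule and derives few consequences yields small circuits for pinpointing formulae. We ask whether the converse holds. We consider the most favourable case, in which every ontology has only polynomially many minimal subsets (MinAs) entailing a fixed goal. In this case, some correct set of rules with at most two premises derives only $n^{O(\log n)}$ consequences from ontologies of bit size $n$. This bound is optimal. By a probabilistic construction, we obtain a decidable entailment relation with at most $n^2$ MinAs for which every correct set of rules with boundedly many premises derives $n^{\Omega(\log n)}$ consequences in the worst case. Both results count consequences and do not require the rules to be efficiently computable. When only axioms are counted and constants are unbounded, a fragment of difference constraints gives an exponential gap between pinpointing circuits and such sets of rules.

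## 1 Introduction

When an ontology entails something unexpected, its maintainers need to know which axioms are responsible. *Axiom pinpointing* [19] answers this through the minimal sub-ontologies that preserve the entailment, called *MinAs* or justifications. These can be listed, which is hard even for lightweight logics [18], or described together by a monotone Boolean formula, the *pinpointing formula*.

Such a formula can often be obtained by adding labels to an existing reasoner. Baader and Peñaloza did this for tableaux and automata [4,5]. Ozaki and Peñaloza [17] did it for *consequence-based algorithms*, which they define abstractly as sets of rules that are fixed in advance and applied to the input until nothing new follows. The cost of their method depends on the number of consequences that the underlying algorithm derives. If this number is polynomial and the rules have boundedly many premises, then the labels can be stored in a monotone circuit of polynomial size, as for Datalog provenance [12].

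Since the definition in [17] allows any rules and any auxiliary consequences, it makes sense to ask for a converse. *If all pinpointing formulae of an ontology language are small, does the language have a consequence-based algorithm that derives few consequences?* For one ontology and its subsets the answer is yes, since the gates of a circuit can be read as rules. An algorithm, however, must use the same rules for all ontologies. Moreover, whatever it derives from an ontology, it also derives from every larger one.

To our knowledge, this question has not been studied. The closest result is due to Bessiere et al. [7], who show that consistency checking by unit propagation and monotone circuits are polynomially equivalent. There, a finite set of possible inputs is fixed beforehand, which corresponds to the case of one ontology and its subsets. The lower bounds for Datalog in [1] use either monotone circuit complexity or the finiteness of the program. Neither is available here, because our circuits are small and our sets of rules are arbitrary. In spirit, the question resembles the implicit graph conjecture, refuted in [15], which asked whether individually succinct objects admit a common succinct representation.

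In this work, we determine the answer for languages with polynomially many MinAs, where even the disjunctive normal form of the pinpointing formula is small. With boundedly many premises per rule, $n^{O(\log n)}$ consequences always suffice (Theorem 4), and $n^{\Omega(\log n)}$ are sometimes necessary (Theorem 11). Thus the converse fails, by a quasi-polynomial amount. The hard language is artificial. It combines a hypergraph used by Grohe and Marx [14], a variant of the coset complexes of Kaufman and Oppenheim [16], and a random choice of MinAs. We then give a natural example, with an exponential gap, for the coarser measure that counts only axioms (Theorem 13).

## 2 Preliminaries

We follow the abstract setting of [17], specialized to one goal. We write $[k]$ for $\{1,\dots,k\}$ and $\log$ for the binary logarithm.

### 2.1 Axiom Pinpointing

*Axioms* are non-empty binary strings, and an *ontology* $\mathcal O$ is a finite set of axioms. Its cardinality is $|\mathcal O|$, and its *size* $\|\mathcal O\|$ is the sum of the lengths $|a|$ of its axioms. We fix a goal $\bot$ that does not occur in ontologies. A *c-property* specifies which ontologies *entail* $\bot$, subject to the condition that entailment is preserved under adding axioms.

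A *MinA* is an inclusion-minimal ontology that entails $\bot$. Give each axiom of $\mathcal O$ its own propositional variable. A *pinpointing formula* for $\mathcal O$ is a monotone Boolean formula that is true exactly for the subsets of $\mathcal O$ entailing $\bot$. A *pinpointing circuit* is a monotone circuit for the same function. One pinpointing formula is the disjunction, over the MinAs contained in $\mathcal O$, of the conjunctions of their variables.

**Definition 1 (Sparsity).** Let $c\ge1$. A c-property is *$c$-sparse* if every non-empty ontology $\mathcal O$ contains at most $\|\mathcal O\|^c$ MinAs.

### 2.2 Consequence-based Algorithms

*Consequences* are arbitrary objects, which include the axioms and $\bot$. A *rule* $T\to\alpha$ has a finite set $T$ of consequences as premises and one consequence $\alpha$ as conclusion. A *consequence-based algorithm* $A$ is a possibly infinite set of rules.

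Let $D_A(\mathcal O)$ be the least set that contains $\mathcal O$ and is closed under the rules of $A$. This set is monotone in both $A$ and $\mathcal O$. A rule of $A$ *fires* on $\mathcal O$ if its premises belong to $D_A(\mathcal O)$. The algorithm is *correct* if, for every $\mathcal O$, the set $D_A(\mathcal O)$ is finite and contains $\bot$ exactly when $\mathcal O$ entails $\bot$.

Our cost measure is $|D_A(\mathcal O)|$. Every complete run makes $|D_A(\mathcal O)|-|\mathcal O|$ rule applications. The rules of [17] may have several conclusions, but splitting them leaves $D_A(\mathcal O)$ unchanged. A normalization that treats each axiom separately can be expressed by rules with one premise.

The algorithm has *width $b$* if each rule has at most $b$ premises. For instance, the completion rules for $\mathcal{EL}$ [3] have bounded width. Some such restriction is necessary, since otherwise the rules $M\to\bot$, one for each MinA $M$, decide any c-property in one step.

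Suppose that $A$ is correct and has width $b$, and let $s=|D_A(\mathcal O)|$. At most $(s+1)^{b+1}$ rules fire on $\mathcal O$, and $s$ rounds of these rules saturate every subset of $\mathcal O$. Unfolding the rounds gives a pinpointing circuit of size $(s+1)^{O(b)}$ [12,17]. This is the implication whose converse we study.

## 3 From MinAs to Rules

Once an algorithm has a candidate MinA, it can check the axioms of that candidate one at a time. The difficulty is to produce only few candidates.

**Example 2.** Let the axioms encode triples $(k,i,y)$ of integers, and let the MinAs be the sets $\{(k,i,ui+w)\mid i\in[k]\}$ with $k\ge2$ and $u,w\in\mathbb Z$. A MinA is determined by its first two axioms, so this c-property is 2-sparse. An algorithm can use each pair of axioms to name at most one candidate, and then look for the remaining axioms.

Sparsity alone guarantees that logarithmically many axioms narrow down the candidates in a similar way.

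**Lemma 3.** *Consider a $c$-sparse c-property, let $\nu\ge1$, and put $d(\nu)=\lceil c\ln(2\nu)\rceil$. One can assign to each MinA $M$ of size $\nu$ a sequence $\mathsf{key}(M)\in M^{d(\nu)}$ so that every sequence is assigned to at most $2\nu^c$ of these MinAs.*

*Proof.* Consider $w\ge1$ MinAs of size $\nu$. Let $\mathcal V$ be their union, and let $\deg(a)$ be the number of them that contain $a$. Sparsity gives $\|\mathcal V\|\ge w^{1/c}$, while $\sum_{a\in\mathcal V}|a|\deg(a)=\nu w$. Hence some $a\in\mathcal V$ has $\deg(a)\le\nu w^{1-1/c}$.

Given a family of at most $u$ MinAs of size $\nu$, choose such an axiom, remove the MinAs containing it, and repeat. This splits the family into classes with at most $\nu u^{1-1/c}$ members. The classes are named by distinct axioms, and each name belongs to all members of its class.

There are at most $4^\nu$ ontologies of size $\nu$. Start with all MinAs of this size and split recursively to depth $d(\nu)$. By induction, a class at depth $j$ has at most
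$$\nu^c\,2^{2\nu(1-1/c)^j}$$
members, which is at most $2\nu^c$ for $j=d(\nu)$. Let $\mathsf{key}(M)$ list the names of the successive classes containing $M$. ∎

**Theorem 4 (Upper Bound).** *Every $c$-sparse c-property has a correct consequence-based algorithm of width 2 that derives at most $n^{c\ln n+O(c)}$ consequences from each ontology of size $n\ge2$.*

*Proof.* If the empty ontology entails $\bot$, one rule suffices. Otherwise, fix a linear order $\prec$ on the axioms and take the following rules, where $a,a',a_1,a_2,\dots$ range over axioms and $M$ over MinAs.

| | Premises | Conclusion | Condition |
|---|---|---|---|
| 1 | $a$ | $\mathsf{len}(a,\lvert a\rvert)$ | |
| 2 | $\mathsf{len}(a,\nu),\ a'$ | $\mathsf{len}(a',\nu+\lvert a'\rvert)$ | $a\prec a'$ |
| 3 | $\mathsf{len}(a,\nu)$ | $\mathsf{seq}_\nu()$ | |
| 4 | $\mathsf{seq}_\nu(a_1,\dots,a_j),\ a$ | $\mathsf{seq}_\nu(a_1,\dots,a_j,a)$ | $j<d(\nu)$ |
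| 5 | $\mathsf{seq}_\nu(\mathsf{key}(M))$ | $\mathsf{chk}(M,0)$ | $M$ has size $\nu$ |
| 6 | $\mathsf{chk}(M,i-1),\ a$ | $\mathsf{chk}(M,i)$ | $a$ is the $i$-th axiom of $M$ |
| 7 | $\mathsf{chk}(M,\lvert M\rvert)$ | $\bot$ | |

By Rules 6 and 7, $\bot$ is derived only if the input contains a MinA. Conversely, suppose that it contains a MinA $M$ of size $\nu$. Rules 1–3, applied to the axioms of $M$, derive $\mathsf{seq}_\nu()$. Rule 4 then builds the key of $M$, and Rules 5–7 derive $\bot$.

On an input of size $n$, only values $\nu\le n$ occur. Put $d=d(n)$. There are at most $n^2$ derived consequences of the form $\mathsf{len}$ and at most $2n^{d+1}$ of the form $\mathsf{seq}$. By Lemma 3, there are at most $n^{d+1}\cdot2n^c\cdot(n+1)$ of the form $\mathsf{chk}$. ∎

## 4 A Matching Lower Bound

For a lower bound, it is not enough that few axioms fail to identify a MinA. The following example, which comes from Grohe and Marx [14], shows why.

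We use Shearer's inequality [10] in the following form. Let $X$ be a finite set of tuples, and let $B_1,\dots,B_k$ be sets of coordinates that cover each coordinate at least $r$ times. Then $|X|^r\le\prod_i|X_{B_i}|$, where $X_{B_i}$ is the projection of $X$ to $B_i$.

**Example 5.** Let $\mathcal J$ be the family of $r$-element subsets of $[2r]$, and consider tuples $x=(x_J)_{J\in\mathcal J}$ over a large alphabet. Each tuple gives a MinA with one axiom for each position $i\in[2r]$. This axiom lists $i$ and the components $x_J$ with $i\in J$. No $r$ axioms determine $x$, yet Shearer's inequality shows that $m$ axioms contain at most $m^2$ MinAs.

Nevertheless, there is a polynomial algorithm. It builds $x$ one component at a time, and extends a prefix only after finding a compatible axiom at every position. By the same inequality, at most $m^2$ prefixes of each length pass this test.

We modify the example so that an axiom reveals each of its components only approximately. The approximations will be precise enough to limit the number of MinAs. At the same time, an algorithm will be unable to round them to a common value.

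Throughout this section, $r$ is sufficiently large and
$$q=2^{5r},\qquad g=2^{3r},\qquad \ell=2^{6r},\qquad \sigma=q^{r^24^r}.$$

### 4.1 One Component

Fix $J\in\mathcal J$, order it cyclically, and write $i^+$ for the successor of $i\in J$. Let $G_J$ be the group of $J\times J$ matrices over $\mathbb F_q[\tau]/(\tau^{g+1})$ that are congruent to the identity modulo $\tau$. It has $q^{r^2g}$ elements.

For $z\in\mathbb F_q$, let $e_i(z)$ be the identity matrix with the additional entry $z\tau$ in row $i^+$ and column $i$. Multiplication by $e_i(z)$ on the right adds $z\tau$ times column $i^+$ to column $i$. Define the subgroups
$$L_{J,i}=\{e_i(z)\mid z\in\mathbb F_q\},\qquad U_{J,i}=\langle L_{J,j}\mid j\in J\setminus\{i\}\rangle .$$
A coset $xL_{J,i}$ is called an *$i$-line*. The coset $xU_{J,i}$ will be the approximation of $x$ revealed at position $i$. Subgroups of this kind are used in [16], but we prove directly the two facts that we need.

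**Lemma 6.** *A coset $xU_{J,i}$ has at most $q^{r^2}$ elements, and all of them have the same column $i$.*

*Proof.* No generator of $U_{J,i}$ changes column $i$. Now number $J$ from $1$ to $r$ in cyclic order, starting at $i^+$ and ending at $i$. The generators then belong to the group of lower unitriangular matrices whose entry $(u,v)$ lies in $\mathbb F_q\tau^{u-v}$ for $u>v$. This group has at most $q^{r(r-1)/2}$ elements. ∎

The next proof ends with a standard peeling argument, as used for orienting one-inclusion graphs [8].

**Lemma 7.** *Let $X\subseteq G_J$ with $|X|<2^g$. One can give every point of $X$ a direction in $J$ so that, for each $i$, every $i$-line contains at most two points of direction $i$.*

*Proof.* We first show that, if $X\ne\emptyset$, some line meets $X$ in exactly one or two points. Suppose not. Choose $i_0,\dots,i_g\in J$ with $i_h^+=i_{h-1}$, and fix $x\in X$. From any point of $X$, there are at least two other points of $X$ on each of its lines. Hence there are at least $2^g$ sequences $z_1,\dots,z_g$ of non-zero field elements such that $xw_g\in X$, where
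$$w_h=e_{i_1}(z_1)\cdots e_{i_h}(z_h).$$
It suffices to show that $w_g$ determines the sequence, since then $|X|\ge2^g$.

We claim that all columns of $w_h$ have degree at most $h$ in $\tau$, and that column $i_h$ has degree exactly $h$. This holds for the identity $w_0$. Step $h$ adds $z_h\tau$ times column $i_{h-1}$ to column $i_h$ and leaves the other columns unchanged. So, in $w_h$, the coefficient of $\tau^h$ in column $i_h$ is $z_h$ times the coefficient of $\tau^{h-1}$ in column $i_{h-1}$, and the latter is a non-zero vector. This proves the claim. It also shows that $w_h$ determines $z_h$, and thus $w_{h-1}$. As $h\le g$, nothing is lost modulo $\tau^{g+1}$.

To assign directions, choose an $i$-line that meets $X$ in one or two points, give these points direction $i$, remove them, and repeat. No line is chosen twice, and a point gets direction $i$ only when its own $i$-line is chosen. ∎

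### 4.2 The Axioms

Let $\Omega=\prod_{J\in\mathcal J}G_J$. For $x\in\Omega$ and $i\in[2r]$, define
$$a_i(x)=\bigl(i,(x_JU_{J,i})_{J\ni i}\bigr),\qquad \mathcal O_x=\{a_1(x),\dots,a_{2r}(x)\}.$$
We call the $a_i(x)$ the axioms of *level $r$*. There are at most $2r|\Omega|$ of them, and
$$g\le\log|\Omega|\le5r^32^{5r}=o(\ell).$$
We can therefore encode them by distinct strings of length exactly $\ell$. In particular, different levels are disjoint. By Lemma 6, $\mathcal O_x$ determines every column of every $x_J$. So the ontologies $\mathcal O_x$ are distinct, and none contains another.

**Lemma 8.** *A set of $m$ axioms contains $\mathcal O_x$ for at most $\sigma^2m^2$ points $x\in\Omega$.*

*Proof.* Let $X$ be the set of these points, and let $B_i=\{J\in\mathcal J\mid i\in J\}$. By Lemma 6 and $|\mathcal J|\le4^r$, the axiom $a_i(x)$ leaves at most $\sigma$ possibilities for $(x_J)_{J\in B_i}$. Hence $|X_{B_i}|\le\sigma m$. Every $J$ lies in $r$ of the $2r$ sets $B_i$, so Shearer's inequality gives $|X|^r\le(\sigma m)^{2r}$. ∎

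We now describe the inputs on which an algorithm will derive many consequences. A *pattern* $\pi$ is a set of $r$ pairs $(J,i)$ with $i\in J\in\mathcal J$, in which no $J$ and no $i$ is repeated. There are at most $(r4^r)^r\le2^{3r^2}$ patterns.

A *$\pi$-cube* is obtained from a point $x\in\Omega$ by letting $x_J$ range over its $i$-line, independently for each $(J,i)\in\pi$, while the other components stay fixed. The $\pi$-cubes partition $\Omega$ into sets of $q^r$ points.

For a cube $Q$, let $\mathcal O_Q=\bigcup_{x\in Q}\mathcal O_x$. Moving a component along an $i$-line changes no axiom $a_j(x)$ with $j\ne i$. Since no $i$ is repeated in a pattern, each $a_i$ takes at most $q$ values on $Q$. Therefore
$$\|\mathcal O_Q\|\le2rq\ell\le2^{12r}.\tag{1}$$

The following lemma expresses that rounding is impossible.

**Lemma 9.** *Consider an indexed family of subsets of $\Omega$, each with fewer than $2^g$ points, whose union has at least $|\Omega|/4$ points. Then some cube meets at least $2^{r^2}$ members of the family.*

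*Proof.* By shrinking the members, we may assume that they are disjoint. Fix a linear order on $\mathcal J$ and a member $X$. For $x\in X$ and $J\in\mathcal J$, put
$$X[J,x]=\{y_J\mid y\in X,\ y_{J'}=x_{J'}\text{ for all }J'<J\}.$$
For each distinct set of this form, fix directions as in Lemma 7. Let $i_J(x)\in J$ be the direction of $x_J$ in $X[J,x]$.

For fixed $x$, the set $\{i_J(x)\mid J\in\mathcal J\}$ meets every $r$-element subset of $[2r]$, so it has more than $r$ elements. We can thus choose a pattern $\pi(x)\subseteq\{(J,i_J(x))\mid J\in\mathcal J\}$.

A $\pi$-cube contains at most $2^r$ points $x\in X$ with $\pi(x)=\pi$. To see this, choose the components of $x$ in order. If $J$ does not occur in $\pi$, the cube fixes $x_J$. If $(J,i)\in\pi$, the earlier components determine $X[J,x]$. In this set, $x_J$ has direction $i$ and lies on an $i$-line fixed by the cube, which leaves at most two choices.

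Do this for every member of the family. Some pattern $\pi$ is assigned to at least $2^{-3r^2-2}|\Omega|$ points. Some $\pi$-cube then contains at least $2^{-3r^2-2}q^r=2^{2r^2-2}$ of these points. This cube meets at least $2^{2r^2-2-r}\ge2^{r^2}$ members. ∎

### 4.3 The MinAs

The MinAs of level $r$ will be the ontologies $\mathcal O_x$ for $x$ in a random set $H\subseteq\Omega$. This choice removes the factor $\sigma^2$ from Lemma 8. It also ensures that a limited number of rules cannot locate $H$.

Put $K=2^{2r^2-g}|\Omega|$. A *small system* is a set $B$ of at most $K$ rules, each with at most $r$ premises. For a set $T$ of consequences, let
$$X_B(T)=\{x\in\Omega\mid T\subseteq D_B(\mathcal O_x)\}.$$
For $b\in[r]$, let $Y_b(B)$ be the union of all sets $X_B(T)$ with $1\le|T|\le b$ and $|X_B(T)|<2^g$. Thus $Y_b(B)$ consists of the points that are nearly identified by at most $b$ of their consequences. Finally, let $Z(B)=X_B(\{\bot\})$.

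**Lemma 10.** *For all sufficiently large $r$, there is a set $H\subseteq\Omega$ with the following properties.*

1. *Every set of $m\ge1$ axioms of level $r$ contains $\mathcal O_x$ for at most $(m\ell)^2$ points $x\in H$.*
2. *$|H|\le|\Omega|/4$.*
3. *If $B$ is a small system, $b\in[r]$, and $H\subseteq Y_b(B)\cup Z(B)$, then $|Y_b(B)\cup Z(B)|>|\Omega|/2$.*

*Proof.* Put each point into $H$ independently with probability $\rho=\sigma^{-2}$. We show that each property fails with probability $o(1)$ as $r\to\infty$.

For Property 1, fix $m$ axioms and let $u=(m\ell)^2$. By Lemma 8, the probability that they contain $\mathcal O_x$ for at least $u$ points of $H$ is at most
$$\binom{\sigma^2m^2}{u}\rho^u\le(em^2/u)^u\le2^{-u}.$$
The total failure probability is at most $\sum_{m\ge1}2^{m\ell-(m\ell)^2}=o(1)$.

Property 2 fails with probability at most $4\rho$, by Markov's inequality.

For Property 3, call a consequence *auxiliary* if it is neither $\bot$ nor an axiom of level $r$. Renaming auxiliary consequences injectively changes neither $Y_b(B)$ nor $Z(B)$, and a small system uses at most $(r+1)K$ of them. Up to renaming, a small system can therefore be written as a word of length $(r+1)K$ over a fixed alphabet that includes a blank and has at most
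$$2r|\Omega|+(r+1)K+2\le2^\ell$$
symbols. So there are at most $r2^{\ell(r+1)K}$ sets of the form $Y_b(B)\cup Z(B)$, and this collection does not depend on $H$.

A fixed set with at most $|\Omega|/2$ points contains $H$ with probability at most $e^{-\rho|\Omega|/2}$. Moreover, $K\ge1$ and
$$\frac{\ell(r+1)K}{\rho|\Omega|}=(r+1)\,2^{\,6r+2r^2+10r^34^r-8^r}\longrightarrow0.$$
A union bound completes the proof. ∎

**Theorem 11 (Lower Bound).** *There is a decidable 2-sparse c-property such that, for every $b\ge1$ and all sufficiently large $n$, every correct consequence-based algorithm of width $b$ derives at least*
$$n^{(\log n)/(150b)}$$
*consequences from some ontology of size at most $n$.*

*Proof.* For each sufficiently large $r$, let $H_r$ be the lexicographically first set that satisfies Lemma 10. The conditions are finite, so $H_r$ can be found by exhaustive search. Say that an ontology entails $\bot$ if it contains $\mathcal O_x$ for some such $r$ and some $x\in H_r$. This c-property is decidable, and these $\mathcal O_x$ are exactly its MinAs. If the axioms of level $r$ in $\mathcal O$ have total length $n_r$, then Property 1 bounds the number of MinAs in $\mathcal O$ by $\sum_r n_r^2\le\|\mathcal O\|^2$.

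Let $A$ be correct and of width $b$. Put $r=\lfloor(\log n)/12\rfloor$, where $n$ is large enough that $r\ge b$ and $H=H_r$ is defined. Let $s$ be the maximum of $|D_A(\mathcal O_Q)|$ over all cubes $Q$ of level $r$. We show that $s^b\ge2^{r^2}$. This suffices by (1), because $r^2\ge(\log n)^2/150$ for large $n$.

Suppose that $s^b<2^{r^2}$. Every point $x$ lies in a cube, so $|D_A(\mathcal O_x)|\le s$. The premises and the conclusion of a rule that fires on $\mathcal O_x$ belong to $D_A(\mathcal O_x)$. Hence at most $(s^b+1)s\le2^{2r^2}$ rules fire on $\mathcal O_x$.

Let $B$ consist of the rules of $A$ that fire on $\mathcal O_x$ for at least $2^g$ points $x$. Double counting gives $|B|\le2^{2r^2-g}|\Omega|=K$, so $B$ is a small system. We make three observations.

First, $H\subseteq Y_b(B)\cup Z(B)$. Indeed, let $x\in H\setminus Z(B)$. Then $A$ derives $\bot$ from $\mathcal O_x$ and $B$ does not, so $D_B(\mathcal O_x)$ is not closed under $A$. Thus some rule $T\to\alpha$ of $A\setminus B$ has $x\in X_B(T)$. This rule fires, in $A$, on $\mathcal O_y$ for every $y\in X_B(T)$. As it is not in $B$, we have $|X_B(T)|<2^g$. In particular $T\ne\emptyset$, and so $x\in Y_b(B)$.

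Second, $|Z(B)|\le|\Omega|/4$. This follows from Property 2, since the correctness of $A$ gives $Z(B)\subseteq H$.

Third, $|Y_b(B)|<|\Omega|/4$. Otherwise, Lemma 9 gives a cube $Q$ that meets $X_B(T)$ for at least $2^{r^2}$ different non-empty sets $T$ with at most $b$ elements. By monotonicity, each such $T$ is contained in $D_A(\mathcal O_Q)$. But this set has at most $s^b<2^{r^2}$ such subsets.

Together, these observations contradict Property 3. ∎

The pinpointing extension of [17] labels exactly the consequences that the underlying algorithm derives, whatever the order of rule applications. The lower bound therefore carries over to it.

**Corollary 12.** *For the c-property of Theorem 11, every ontology of size $n$ has a pinpointing formula in disjunctive normal form with at most $n^2$ terms. Yet the pinpointing extension of every correct algorithm of bounded width labels $n^{\Omega(\log n)}$ consequences in the worst case before reaching saturation.*

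## 5 Dealing with Numbers

So far, we have measured ontologies in bits. If we count only their axioms, the converse fails for a familiar language.

A *ring constraint* is a difference constraint $v_{k,i}\ge v_{k,i-1}+w$ over integer variables, where $k\ge2$, $i\in[k]$, $w\in\mathbb Z$, and $v_{k,0}$ stands for $v_{k,k}$. A set of ring constraints entails $\bot$ if it has no solution. This happens exactly when, for some $k$, every position $i\in[k]$ has a constraint and the largest constants at the $k$ positions have a positive sum.

It is easy to decide this by keeping only the strongest constraint at each position. Redundant bounds are discarded in a similar way in the concrete domain reasoner of [2]. A consequence-based algorithm cannot discard anything, and we show that no choice of auxiliary consequences makes up for this.

We need two results from Ramsey theory. A *copy* of a finite set $S\subseteq\mathbb Z^t$ is a set $a+dS$ with $a\in\mathbb Z^t$ and $d$ a positive integer.

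- *Gallai's theorem* (see [13]). Every colouring of $\mathbb Z^t$ with finitely many colours is constant on some copy of $S$.
- *Its canonical version* [11]. There is a finite $S'\subseteq\mathbb Z^t$ such that, for every function $\chi$ on $S'$, there are a copy $a+dS\subseteq S'$ and a linear subspace $W\subseteq\mathbb Q^t$ satisfying, for all $z,z'\in S$, $\chi(a+dz)=\chi(a+dz')$ iff $z-z'\in W$.

The use of Gallai's theorem to fool a procedure that checks a sum goes back to Chandra, Furst and Lipton [9].

**Theorem 13.** *Every set of $m$ ring constraints has a pinpointing circuit of size polynomial in $m$, independently of its constants. However, for all $b,p\ge1$, every correct consequence-based algorithm of width $b$ derives at least $2^p$ consequences from some set of at most $(b+3)p$ ring constraints.*

*Proof.* Let $w_1<\dots<w_h$ be the constants at one position. If at least one is selected, the largest selected constant equals $w_1+\sum_{j\ge2}(w_j-w_{j-1})\delta_j$, where $\delta_j\in\{0,1\}$ is the disjunction of the variables for $w_j,\dots,w_h$. Hence, for each $k$, inconsistency is the conjunction of the condition that all positions are occupied and a threshold, with non-negative weights, of at most $m$ disjunctions. Every such threshold function has a monotone circuit of size polynomial in its number of inputs [6]. This proves the first statement.

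For the second, put $k=(b+1)p$, and suppose that fewer than $2^p$ consequences are derived from every set of at most $k+2p$ constraints. For $x\in\mathbb Z^k$, let $\mathcal R_x$ consist of the constraints $v_{k,i}\ge v_{k,i-1}+x_i$ for $i\in[k]$.

For each $x$ with $\sum_ix_i=1$, fix a derivation $\alpha_1(x),\dots,\alpha_s(x)$ with $s<2^p$. It starts with the $k$ constraints of $\mathcal R_x$ in order and ends with $\bot$. Its *shape* consists of $s$ and the positions of the premises of each step. There are finitely many shapes.

Identify the hyperplane $\sum_ix_i=1$ with $\mathbb Z^{k-1}$, and let
$$S=\Bigl\{z\in\mathbb Z^k\Bigm|\sum_iz_i=0,\ \max_i|z_i|\le3^p\Bigr\}.$$
Iterate the operation $S\mapsto S'$ of the canonical theorem $2^p$ times. By Gallai's theorem, the shape is constant on some copy of the resulting set. Inside this copy, apply the canonical theorem to $\alpha_1,\alpha_2,\dots$ in turn. Its conclusion is preserved when passing to a smaller copy. We obtain a copy $a+dS$ in the hyperplane, with constant shape, and subspaces $W_1,\dots,W_s$ such that
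$$\alpha_t(a+dz)=\alpha_t(a+dz')\iff z-z'\in W_t\qquad(z,z'\in S).\tag{2}$$

Let $\mathbf e_1,\dots,\mathbf e_k$ be the unit vectors. Put $y=a-d\mathbf e_1$ and $x^j=y+d\mathbf e_j$, so that $x^j\in a+dS$. Write $i\sim_tj$ if $\mathbf e_i-\mathbf e_j\in W_t$, which by (2) means that $\alpha_t(x^i)=\alpha_t(x^j)$. We claim that, for some $t$, every class of $\sim_t$ has at most $k-p$ elements.

Otherwise, each $\sim_t$ has a class $C_t$ that misses fewer than $p$ indices. Let $\beta_t$ be the common value of $\alpha_t(x^j)$ for $j\in C_t$. If $t\le k$, then $C_t$ contains some $j\ne t$, and so $\beta_t\in\mathcal R_y$. If $t>k$, then $C_t$ and the classes of the at most $b$ premises of step $t$ together miss fewer than $k$ indices, so they share an index $j$. The rule used at step $t$ for $x^j$ then derives $\beta_t$ from earlier members of $\beta_1,\dots,\beta_s$. Thus $\bot$ is derived from $\mathcal R_y$. But $\sum_iy_i=1-d\le0$, so $\mathcal R_y$ has a solution. This proves the claim.

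Fix such a $t$, list $[k]$ class by class, and pair the $h$-th entry with the $(k-p+h)$-th for $h\in[p]$. This gives $p$ disjoint pairs $(i_h,j_h)$ with $u_h=\mathbf e_{i_h}-\mathbf e_{j_h}\notin W_t$. Choose $\lambda_1,\dots,\lambda_p\in[3^p]$ successively so that
$$\lambda_hu_h+\sum_{f<h}\eta_f\lambda_fu_f\notin W_t\quad\text{for all }\eta\in\{-1,0,1\}^{h-1}.$$
This is possible because each $\eta$ excludes at most one value of $\lambda_h$.

The $2^p$ subset sums $z$ of the vectors $\lambda_hu_h$ belong to $S$ and are distinct modulo $W_t$. By (2), the consequences $\alpha_t(a+dz)$ are distinct. All of them are derived from the union of the sets $\mathcal R_{a+dz}$. This union has two constraints at each of the $2p$ paired positions and one at every other position, so $k+2p$ in total. This contradicts our assumption. ∎

The lower bound also applies to every algorithm of width $b$ that is correct for all difference constraints. The constants supplied by Ramsey theory are very large, so Theorem 13 gives no superpolynomial bound in terms of bit size.

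## 6 Conclusions

Small pinpointing formulae do not guarantee a polynomial consequence-based algorithm of bounded width. For each fixed $c\ge2$, the worst-case number of consequences needed for $c$-sparse c-properties is $n^{\Theta(\log n)}$. Each individual ontology in the lower bound is easy to explain. The cost arises because one set of rules has to serve all of them.

Two questions remain open. The c-property of Theorem 11 is found by exhaustive search, and we do not know whether the same bound holds for one whose MinAs can be listed in polynomial time. Also, Theorem 4 needs few MinAs. We do not know whether pinpointing circuits of polynomial size already imply a quasi-polynomial algorithm of bounded width when ontologies are measured in bits.
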